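# The First-Order Theory of the Tolerant Learning Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tolerant learning hierarchy of Cipriani, Ritter, and San Mauro compares equivalence relations on computably enumerable (c.e.) sets by the families that become learnable from positive data when a hypothesis need only be equivalent to the target. We ask whether arithmetic can be coded in this degree structure. The two usual readings of the question turn out to have opposite answers.

On the one hand, the second-order arithmetic of the Cohen extension of the universe is one-one reducible to the first-order theory of the hierarchy. That theory is therefore undecidable, can be changed by forcing, and is computably isomorphic to true second-order arithmetic both under $V=L$ and under projective determinacy. The theory of the degrees of arithmetical relations is computably isomorphic to $\emptyset^{(\omega+\omega)}$, with no additional hypothesis. On the other hand, every infinite partial order interpretable in the hierarchy, with parameters, has an antichain of size continuum. So the hierarchy interprets no infinite linear order, no countably infinite structure, and no model of Robinson arithmetic.

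## 1. Introduction

In learning from positive data [Gol67], a learner reads an enumeration of an unknown c.e. set and has to settle on an index for it after finitely many changes of mind. Angluin's tell-tale condition [Ang80] describes when this can be done. Cipriani, Ritter, and San Mauro [CRSM26] recently proposed to vary the standard of correctness: given an equivalence relation $E$ on the c.e. sets, the last hypothesis need only be $E$-equivalent to the target. Ordering these relations by learning power, they obtained the **tolerant learning hierarchy** $\mathsf{TLH}$. They proved that it is a bounded lower semilattice without atoms or coatoms, that joins may fail to exist, and that its height and width are $2^{\aleph_0}$.

A standard test of the complexity of a degree structure is whether arithmetic can be coded in it. The first-order theories of the Turing degrees [Sim77] and of the equivalence relations on $\omega$ under computable reducibility [ABSM23] are computably isomorphic to true second-order arithmetic. Those of the c.e. Turing degrees (see [NSS98]) and of the c.e. equivalence relations [ASS20] are computably isomorphic to true first-order arithmetic. In each case the complexity of the theory is explained by models of arithmetic interpreted in the structure.

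We ask whether the same is true of $\mathsf{TLH}$. The familiar tools are not available. Learners are arbitrary functions, so there is no computation to diagonalise against. The lattice of all equivalence relations on a countably infinite set does interpret second-order arithmetic (compare [She73]), but the interpretation starts from the atoms, and learn-reducibility identifies every atom with the bottom element. We show that the complexity of the theory survives this identification, while the models of arithmetic do not.

The closest precedent comes from monadic logic. Gurevich and Shelah reduced the second-order arithmetic of the Cohen extension to the monadic theory of the real line [GS84], and later proved that this theory does not interpret Peano arithmetic [GS89]. From their work and from [She75] we borrow the idea of treating disjoint dense sets as the elements of a model whose truth values are open sets. Their theorems do not apply here. Our coding takes place in a copy of the rationals, whose monadic theory is decidable [Rab69], and the language of $\mathsf{TLH}$ has no variables for points or sets. We also use the known topological reading of tell-tales [dBY10, BGS16] and the composition of types in products [FV59].

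Write $\mathrm{Th}_2$ for true second-order arithmetic and $\mathrm{Th}_2^{\mathrm C}$ for the second-order arithmetic of the extension of the universe by one Cohen real. Our results are the following.

1. In ZFC,
$$\mathrm{Th}_2^{\mathrm C}\ \le_1\ \mathrm{Th}(\mathsf{TLH})\ \le_1\ \mathrm{Th}_2$$
(Theorem 4.6). In particular, true first-order arithmetic reduces to $\mathrm{Th}(\mathsf{TLH})$. The same bounds hold for the degrees below finite-anomaly learning.

2. The two bounds are computably isomorphic under $V=L$, under projective determinacy, and after adding any positive number of Cohen reals (Corollary 4.7). Some first-order sentence about $\mathsf{TLH}$ is independent of ZFC, and another is equivalent to the existence of $0^\sharp$ (Corollary 4.8). We do not determine the exact degree of the theory in ZFC alone.

3. The degrees of arithmetical relations, which include all the benchmark relations of [CRSM26], have a theory computably isomorphic to $\emptyset^{(\omega+\omega)}$ (Theorem 4.9).

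4. A partial order interpreted in $\mathsf{TLH}$ with parameters either is finite, with a bound depending only on the interpreting formula, or has an antichain of size $2^{\aleph_0}$ (Theorem 5.2). Consequently, no model of $\mathrm{Th}(\mathsf{TLH})$ interprets a model of Robinson arithmetic.

Section 2 recalls the background. Section 3 describes $\mathsf{TLH}$ topologically and defines the classes of degrees used in the coding. Section 4 proves (1)–(3), and Section 5, which is independent of Section 4, proves (4).

## 2. Preliminaries

We work in ZFC. For an equivalence relation $E$, the class of $x$ is $[x]_E$. For a subset $Z$ of the underlying set, $1_Z$ is the equivalence relation that identifies all points of $Z$ and nothing else. A space is **crowded** if it has no isolated points. A set $D$ is **dense in** an open set $U$ if $U$ is contained in the closure of $D$.

The set $\mathrm{Th}_2$ consists of the sentences true in $(\omega,\mathcal P(\omega),+,\cdot,\in)$, and $\mathrm{Th}_2^{\mathrm C}$ consists of those that Cohen forcing forces to be true. Every countable atomless forcing notion is equivalent to Cohen forcing, which is weakly homogeneous (see [Jec03]). Thus $\mathrm{Th}_2^{\mathrm C}$ is the second-order arithmetic of $V[G]$ for every generic filter $G$ on such a notion. By padding, a many-one reduction to a theory can be made injective. By Myhill's theorem, mutually one-one reducible sets are computably isomorphic.

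A structure is **interpretable** in a poset $P$ if it is isomorphic to the quotient of a definable subset of some $P^n$ by a definable equivalence relation, with definable relations and operations. Parameters are allowed unless we say otherwise.

The **$k$-type** of a structure with distinguished elements is the set of its true sentences of quantifier rank at most $k$. For a finite relational signature with finitely many constants there are finitely many $k$-types. Two structures have the same $k$-type exactly when the second player wins the Ehrenfeucht–Fraïssé game of length $k$ between them. Playing coordinatewise shows that the $k$-type of a direct product is determined by the $k$-types of the factors. This defines a commutative and associative multiplication of $k$-types.

### 2.1. Tolerant learning

A **tolerance relation** is an equivalence relation $E$ on the c.e. sets, which we also regard as a relation on their indices. A family $\mathfrak K$ of nonempty c.e. sets is **$E$-learnable** if some function $\omega^{<\omega}\to\omega$, applied to the initial segments of any enumeration of any $A\in\mathfrak K$, converges to an index of a set in $[A]_E$. We write $E\le_{\mathrm{Learn}}F$ if all $E$-learnable families are $F$-learnable. The induced poset is $\mathsf{TLH}$.

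Two benchmark relations will appear. The relation $E_0^{\mathrm{ce}}$ identifies sets with finite symmetric difference. The relation $E^{\mathrm{ce}}_{\max}$ identifies all infinite sets, and identifies two nonempty finite sets when they have the same maximum.

We need just one result on learning.

**Proposition 2.1** ([CRSM26, Proposition 3.5]). *A family $\mathfrak K$ fails to be $E$-learnable if and only if it has a member $A$ such that, for every finite $S\subseteq A$, some $B\in\mathfrak K\setminus[A]_E$ satisfies $S\subseteq B\subsetneq A$.*

## 3. Central and thick degrees

In this section we identify a degree with the local behaviour of an equivalence relation on a countable space. We then recover from the order a supply of open sets, given by the central degrees, and a notion of local density, given by the thick degrees.

**Definition 3.1.** Let $E,F$ be equivalence relations on a countable metrisable space $Y$. Write $E\le F$ if every $x\in Y$ has a neighbourhood $U$ with $[x]_E\cap U\subseteq[x]_F$, and write $E\equiv F$ if $E\le F\le E$. The induced poset of **degrees** is $\mathcal D(Y)$.

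We use the same symbol for a relation and its degree. Meets in $\mathcal D(Y)$ are given by intersection. The bottom $\bot$ is equality and the top $\top$ is $1_Y$.

A **thread** is a set $\{x\}\cup\{y_n:n\in\omega\}$, where the terms $y_n$ are distinct, differ from $x$, and converge to $x$. It is **inside** $E$ if all its terms lie in $[x]_E$, and **outside** $E$ if none does. Then $E\nleq F$ exactly when some thread is inside $E$ and outside $F$.

**Lemma 3.2.** *For every equivalence relation $H$ on $Y$, restriction is an isomorphism from the interval $[\bot,H]$ onto $\prod_D\mathcal D(D)$, where $D$ ranges over the classes of $H$.*

*Proof.* If $E\le H$, then $E\equiv E\cap H$. An equivalence relation contained in $H$ amounts to a family of equivalence relations on the classes of $H$. For two such relations, the condition in Definition 3.1 can be checked class by class. ∎

Let $X$ be the set of nonempty c.e. sets. For $A\in X$ and $n\in\omega$, put
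$$N_n(A):=\{B\in X: A\cap\{0,\dots,n-1\}\subseteq B\subseteq A\}.$$
If $B\in N_n(A)$, then $N_n(B)\subseteq N_n(A)$, so these sets are neighbourhood bases for a topology. If $B\notin N_n(A)$, then $N_m(B)$ is disjoint from $N_n(A)$ for large $m$, so they are clopen. Since also $\bigcap_nN_n(A)=\{A\}$, the space $X$ is metrisable.

The finite sets are isolated and dense in $X$. Let $I$ be the subspace of infinite sets. It is crowded, because each $A\in I$ is the limit of the sets $A\setminus\{a\}$ with $a\in A$.

**Proposition 3.3.** *Restriction to $X$ is an isomorphism $\mathsf{TLH}\cong\mathcal D(X)$.*

*Proof.* By Proposition 2.1, a family $\mathfrak K$ is $E$-learnable exactly when every $A\in\mathfrak K$ has a neighbourhood $U$ with $\mathfrak K\cap U\subseteq[A]_E$. Hence $E\le F$ implies $E\le_{\mathrm{Learn}}F$. If $E\nleq F$, a thread inside $E$ and outside $F$ is a family that is $E$-learnable and not $F$-learnable. ∎

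### 3.1. Central degrees

**Definition 3.4.** A degree $C\in\mathcal D(Y)$ is **central** if there is a degree $C'$ such that $C\wedge C'=\bot$ and every non-bottom degree has a non-bottom meet with $C$ or with $C'$.

Equivalently, no thread is inside both $C$ and $C'$, and no thread is outside both. For example, if $Y$ is the union of closed sets $Z$ and $Z'$ with at most one common point, then $1_Z$ is central, as witnessed by $1_{Z'}$. This applies when $Z$ is clopen, and when $Z$ is a thread whose terms are isolated in $Y$.

**Lemma 3.5.** *If $C$ is central, then every $x\in Y$ has an open neighbourhood $U_x$ such that $([x]_C\cap U_x)\setminus\{x\}$ is open.*

*Proof.* Let $C'$ be a witness. Each $x$ has an open neighbourhood $U_x$ in which every point other than $x$ is related to $x$ by exactly one of $C$ and $C'$. Let $y\in([x]_C\cap U_x)\setminus\{x\}$ and $z\in(U_x\cap U_y)\setminus\{x,y\}$. If $z\notin[x]_C=[y]_C$, then $z$ is $C'$-related to both $x$ and $y$. So $x\mathrel{C'}y$, contradicting the choice of $U_x$. Therefore $(U_x\cap U_y)\setminus\{x\}\subseteq[x]_C$. ∎

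**Proposition 3.6.** *The degree of $E^{\mathrm{ce}}_{\max}$ is definable in $\mathsf{TLH}$ without parameters: it is the greatest degree that bounds no central degree other than $\bot$. Moreover, $[\bot,E^{\mathrm{ce}}_{\max}]\cong\mathcal D(I)$.*

*Proof.* Since finite sets are isolated, $E^{\mathrm{ce}}_{\max}\equiv1_I$. Lemma 3.2 gives the isomorphism.

If $H\nleq1_I$, take a thread $s$ inside $H$ and outside $1_I$. Its limit lies in $I$, so its terms are finite sets. Thus $1_s$ is a non-bottom central degree below $H$.

Conversely, let $C\neq\bot$ be central, and let $x$ be the limit of a thread inside $C$. Then $x$ is in the closure of the open set given by Lemma 3.5. As the finite sets are dense, some thread inside $C$ has limit $x$ and finite terms. Hence $C\nleq1_I$. ∎

For the rest of this section we work in $\mathcal D(I)$, and centrality refers to that poset. Let $\mathbb C$ be its set of non-bottom central degrees. Let $\mathbb P$ consist of the nonempty members of the algebra of subsets of $I$ generated by the sets $N_n(A)\cap I$. It is a countable clopen base for $I$. Ordered by inclusion, it is an atomless forcing notion.

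**Lemma 3.7.** *The map $U\mapsto1_U$ is an order embedding of $\mathbb P$ into $\mathbb C$, and every member of $\mathbb C$ bounds some $1_U$.*

*Proof.* Every nonempty open subset of $I$ contains a thread. So $1_U\neq\bot$, and $1_U\nleq1_{U'}$ whenever $U\nsubseteq U'$. If $C\in\mathbb C$, apply Lemma 3.5 to the limit of a thread inside $C$. This gives a nonempty open set within a single $C$-class, and hence some $U\in\mathbb P$ with $1_U\subseteq C$. ∎

Thus a forcing notion equivalent to Cohen forcing is definable in $\mathcal D(I)$.

### 3.2. Thick degrees

**Definition 3.8.** An equivalence relation $E$ on $I$ is **thick** if, for every $x\in I$, the class $[x]_E$ is dense in some open neighbourhood of $x$.

If $E$ is thick and $E\le F$, then $F$ is thick. In particular, thickness is a property of degrees. The next lemma shows that it is a first-order property.

**Lemma 3.9.** *A degree $E$ is thick if and only if, whenever $E\le F<\top$, there is $c\in\mathbb C$ such that no member of $\mathbb C$ lies below $c\wedge F$.*

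*Proof.* Suppose that $E$ is thick and $E\le F<\top$. Take a point $x$ that is not interior to $[x]_F$, and an open neighbourhood of $x$ in which $[x]_F$ is dense. This neighbourhood contains some $y\notin[x]_F$. By thickness at $y$, both $[x]_F$ and $[y]_F$ are dense in some $U\in\mathbb P$. Then $1_{U'}\nleq F$ for all $U'\subseteq U$ in $\mathbb P$. By Lemma 3.7, $c:=1_U$ is as required.

Now suppose that thickness fails at $x$. For each $n$, choose $U_n\in\mathbb P$ contained in $N_n(x)$ and disjoint from $[x]_E$. The set $Z:=\bigcup_nU_n$ is open, and its closure is $Z\cup\{x\}$. Let $F$ have the classes $Z$ and $I\setminus Z$. Every point except $x$ is interior to its $F$-class, and $[x]_E\subseteq[x]_F$. So $E\le F<\top$. Each member of $\mathbb P$ contains a member of $\mathbb P$ lying within one $F$-class. By Lemma 3.7, no $c$ has the required property. ∎

## 4. The complexity of the first-order theory

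We now read each degree above a thick relation $E$ as a name for an equivalence relation on the classes of $E$. The forcing relation for these names is definable in $\mathcal D(I)$, and there are enough of them to recover every real of the generic extension.

### 4.1. Forcing is definable above a thick degree

Fix a thick relation $E$, and let $G\subseteq\mathbb P$ be generic over $V$. Let $A_E$ be the set of $E$-classes that are dense in some member of $G$. For each $F\ge E$ in $V$, define a relation $F[G]$ on $A_E$ by
$$D\mathrel{F[G]}D'\iff\text{for some }U\in G,\text{ the set }(D\cup D')\cap U\text{ lies in one }F\text{-class}.$$

This is an equivalence relation. It is transitive because every $D\in A_E$ meets every member of $G$. For reflexivity, let $D$ be dense in $U\in G$. Every condition below $U$ contains a point of $D$, at which we can apply $E\le F$. So the conditions $U'$ for which $D\cap U'$ lies in one $F$-class are dense below $U$.

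In $V[G]$, let $\Pi_E$ be the set of all these relations $F[G]$, ordered by inclusion.

**Lemma 4.1.** *Let $F,F'\ge E$ and $U\in\mathbb P$. Then $U$ forces $F[G]\subseteq F'[G]$ if and only if $F\wedge1_U\le F'$.*

*Proof.* Assume that $F\wedge1_U\le F'$, and let $U_1\subseteq U$ force $D\mathrel{F[G]}D'$. After shrinking $U_1$, we may suppose that $D$ and $D'$ are dense in $U_1$ and that $(D\cup D')\cap U_1$ lies in one $F$-class. Choose $x\in D\cap U_1$ and a condition $U_2$ with $x\in U_2\subseteq U_1$ and $[x]_F\cap U_2\subseteq[x]_{F'}$. Then $U_2$ forces $D\mathrel{F'[G]}D'$. So no condition below $U$ forces a pair into $F[G]\setminus F'[G]$.

Assume instead that some thread, with limit $x$, is inside $F\cap1_U$ and outside $F'$. Put $D:=[x]_E$. Since $E$ is thick and lies below $F$ and $F'$, there is a condition $U_1$ with $x\in U_1\subseteq U$ such that $D$ is dense in $U_1$ and
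$$D\cap U_1\subseteq[x]_F\cap[x]_{F'}.$$
Take a term $y\in U_1$ of the thread, and put $D':=[y]_E$. In the same way, choose a condition $U_2$ with $y\in U_2\subseteq U_1$ such that $D'$ is dense in $U_2$ and
$$D'\cap U_2\subseteq[y]_F\cap[y]_{F'}.$$
We have $[x]_F=[y]_F$ and $[x]_{F'}\ne[y]_{F'}$. Hence $U_2$ forces $(D,D')\in F[G]\setminus F'[G]$. ∎

**Proposition 4.2.** *From a sentence $\psi$ in the language of posets one can compute a formula $\psi^\dagger(v)$ such that, for every thick relation $E$,*
$$\mathcal D(I)\models\psi^\dagger(E)\iff\mathbb P\text{ forces }\Pi_E\models\psi.$$

*Proof.* By Lemma 3.7 we may use $\mathbb C$ as the set of conditions. Let $c,c',c''$ range over $\mathbb C$. Lemmas 3.7 and 4.1 give
$$c\Vdash F[G]\subseteq F'[G]\iff(\forall c'\le c)(\exists c''\le c')\ \ F\wedge c''\le F'.$$
Equality is a conjunction of two inclusions, and a conjunction is forced when both conjuncts are. For statements about $\Pi_E$, the remaining clauses are
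$$c\Vdash\neg\theta\iff(\forall c'\le c)\ c'\nVdash\theta,\qquad\quad c\Vdash\forall u\,\theta(u)\iff(\forall F\ge E)\ c\Vdash\theta(F[G]).$$
All these clauses are first-order over $\mathcal D(I)$. Let $\psi^\dagger$ say that $\top$ forces $\psi$. ∎

Call an equivalence relation on $I$ **full** if it has infinitely many classes and all of them are dense. Full relations are thick. To obtain one, choose distinct points $x_{U,n}\in U$ for $U\in\mathbb P$ and $n\in\omega$. Put $x_{U,n}$ in class $n$, and put all remaining points in class $0$.

**Lemma 4.3.** *If $E$ is thick and $\mathbb P$ forces that $\Pi_E$ is infinite, then the degree of $E$ contains a full relation.*

*Proof.* Each $E$-class $D$ is contained in the interior of its closure. Partition that open set into members of $\mathbb P$, and cut $D$ along this partition. Doing so for all classes does not change the degree. List the pieces as $D_0,D_1,\dots$, so that each $D_i$ is a dense subset of some $O_i\in\mathbb P$. Put
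$$K_x:=\{j:x\in O_j\},\qquad\nu(x):=|\{j\in K_x:j<i\}|\quad\text{for }x\in D_i.$$

Fix $x\in D_i$. Since the sets $O_j$ are clopen, $K_y$ and $K_x$ agree on $\{0,\dots,i\}$ for all $y$ near $x$. If such a point $y$ belongs to $D_j$, then $\nu(x)$ and $\nu(y)$ are the positions of $i$ and $j$ in $K_y$. So $\nu(y)=\nu(x)$ exactly when $j=i$. The fibres of $\nu$ therefore form a partition with the same degree as $E$.

It remains to show that every $U\in\mathbb P$ meets every set $\nu^{-1}(n)$. As $A_E$ is forced to be infinite, there are $n+1$ classes of $E$ that are all dense in some condition $U'\subseteq U$. Take $x\in U'$, so that $|K_x|>n$. Let $i\in K_x$ have exactly $n$ predecessors in $K_x$. There are points of $D_i$ arbitrarily near $x$, and $\nu$ takes the value $n$ at all those that are near enough. ∎

### 4.2. The theory computes second-order arithmetic of the Cohen extension

Let $E$ be full, with classes $D_0,D_1,\dots$. Identifying $D_m$ with $m$, we regard $\Pi_E$ as a set of equivalence relations on $\omega$. Call $T\subseteq\omega$ **coded** if it is empty or is a class of some member of $\Pi_E$.

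**Lemma 4.4.** *The following hold in $V[G]$.*

*(a) Every equivalence relation on $\omega$ that belongs to $V$ is in $\Pi_E$.*

*(b) For every sequence $(B_n)_{n\in\omega}$ of subsets of $\omega$, some coded set $T\subseteq\bigcup_nB_n$ meets every infinite $B_n$.*

*Proof.* For (a), merge the classes $D_m$ according to the given relation.

For (b), fix a name for the sequence and work in $V$. Go through the pairs $(U,n)\in\mathbb P\times\omega$ in order type $\omega$. At the step for $(U,n)$, look for a number $m$ not chosen before and a condition $C_m\subseteq U$ that forces $m\in\dot B_n$. Choose them if they exist. If a number $m$ is never chosen, put $C_m:=\emptyset$.

Let $T:=\{m:C_m\in G\}$. Clearly $T\subseteq\bigcup_nB_n$. If $U_0\in G$ forces that $\dot B_n$ is infinite, then the step for $(U,n)$ succeeds for every condition $U\subseteq U_0$. By genericity, $T$ meets $B_n$.

To see that $T$ is coded, let $F$ be the relation on $I$ whose classes are the nonempty sets among
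$$\bigcup_m(D_m\cap C_m),\qquad D_0\setminus C_0,\qquad D_1\setminus C_1,\qquad\dots$$
Each $C_m$ is clopen, so $E\le F$. Given $m\ne m'$, consider any $U\in G$ that is contained in or disjoint from each of $C_m$ and $C_{m'}$. The set $(D_m\cup D_{m'})\cap U$ lies in one $F$-class exactly when $U\subseteq C_m\cap C_{m'}$. Hence $F[G]=1_T$. ∎

Next we recover $\omega$ from $\Pi_E$, in the way that is usual for partition lattices. By Lemma 4.4(a), the atoms of $\Pi_E$ are the relations $1_{\{i,j\}}$ with $i\ne j$, and any two of them have their ordinary join in $\Pi_E$. Call two distinct atoms **adjacent** if their join bounds a third atom. This happens exactly when the two pairs overlap.

Represent $i\in\omega$ by any adjacent atoms $a,b$ whose pairs meet in $i$. The pair of an atom contains $i$ if and only if that atom is $a$, is $b$, or is adjacent to both without lying below $a\vee b$. Two numbers are equal when they occur in the same atoms. For $R\in\Pi_E$ and $i\ne j$, we have $i\mathrel Rj$ when $i$ and $j$ occur in a common atom below $R$. So the two-sorted structure consisting of $\omega$, $\Pi_E$, and the relation "$i\mathrel Rj$" is interpreted in $\Pi_E$ without parameters.

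A **frame** consists of coded sets $M,S_+,S_\times$ and relations $R_1,R_2,R_3\in\Pi_E$ such that:

- for $l=1,2,3$, every class $[i]_{R_l}$ contains exactly one element $\pi_l(i)$ of $M$;
- the map $\pi:=(\pi_1,\pi_2,\pi_3)$ is a bijection from $\omega$ onto $M^3$.

The **model** of the frame has $M$ as its numbers, $\pi[S_+]$ and $\pi[S_\times]$ as its graphs of addition and multiplication, and the projections $\pi_1[T]$ of coded sets as its sets. The frame is **inductive** if its model satisfies Robinson arithmetic and the induction axiom for its sets. Here zero and successor are defined from the two operations. All these notions are first-order over $\Pi_E$.

**Lemma 4.5.** *Inductive frames exist. In $V[G]$, the model of any inductive frame is isomorphic to $(\omega,\mathcal P(\omega),+,\cdot,\in)$.*

*Proof.* Identify $\omega$ computably with $\omega^3$. Let $M$ be the diagonal, let $R_l$ be equality of the $l$th coordinates, and let $S_+,S_\times$ be the graphs of the usual operations. By Lemma 4.4(a), this is an inductive frame.

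Now consider any frame and any $S\subseteq M$ in $V[G]$. The set $M$ is infinite, and hence so is each fibre of $\pi_1$. Apply Lemma 4.4(b) with $B_n:=\pi_1^{-1}(n)$ for $n\in S$ and $B_n:=\emptyset$ otherwise. We obtain a coded set $T$ with $\pi_1[T]=S$. So the model contains every subset of $M$, and Dedekind's categoricity theorem applies in $V[G]$. ∎

**Theorem 4.6.** $\mathrm{Th}_2^{\mathrm C}\le_1\mathrm{Th}(\mathsf{TLH})\le_1\mathrm{Th}_2$. *In particular, true first-order arithmetic is one-one reducible to $\mathrm{Th}(\mathsf{TLH})$, which is therefore undecidable.*

*Proof.* Being a tolerance relation is an arithmetical property of a subset of $\omega^2$. By Proposition 3.3, learn-reducibility is arithmetical as well. This gives the second reduction.

For the first, Proposition 3.6 shows that it suffices to reduce $\mathrm{Th}_2^{\mathrm C}$ to the theory of $\mathcal D(I)$. Let $\varphi$ be a sentence of second-order arithmetic. Let $\psi$ be the poset sentence saying that the formulas above interpret a two-sorted structure, and that this structure has an inductive frame whose model satisfies $\varphi$. Any poset satisfying $\psi$ interprets a model of Robinson arithmetic, and so is infinite. By Lemma 3.9,
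$$\varphi^*:=\exists v\,\bigl(v\text{ is thick}\wedge\psi^\dagger(v)\bigr)$$
is a first-order sentence, and it is computable from $\varphi$.

If $\varphi\in\mathrm{Th}_2^{\mathrm C}$, then any full relation witnesses $\varphi^*$, by Lemma 4.5 and Proposition 4.2.

Conversely, suppose that $E$ witnesses $\varphi^*$. Then $\Pi_E$ is forced to be infinite, so Lemma 4.3 gives a full relation $E'\equiv E$. The formula $\psi^\dagger$ depends only on the degree of its argument, so $\Pi_{E'}$ is forced to satisfy $\psi$. By Lemma 4.5, $\varphi\in\mathrm{Th}_2^{\mathrm C}$.

The last assertion holds because forcing does not change first-order arithmetic. ∎

**Remark.** The same bounds hold for the interval $[\bot,E_0^{\mathrm{ce}}]$. Indeed, the $E_0^{\mathrm{ce}}$-class of finite sets is discrete, and all other classes are crowded. By Sierpiński's characterisation of the rationals, the topological sum of those other classes is homeomorphic to $I$. Lemma 3.2 then gives $[\bot,E_0^{\mathrm{ce}}]\cong\mathcal D(I)$.

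**Corollary 4.7.** *The theory of $\mathsf{TLH}$ is computably isomorphic to true second-order arithmetic under each of the following hypotheses:*

*(a) every real is constructible;*

*(b) projective determinacy holds;*

*(c) $V$ is obtained from an inner model of ZFC by adding one or more Cohen reals.*

*Proof.* It suffices to show that $\mathrm{Th}_2\le_1\mathrm{Th}_2^{\mathrm C}$.

In case (a), the reals of $V$ are the constructible reals of $V[G]$, which form a $\Sigma^1_2$ set. Relativise all set quantifiers to it.

In case (b), projective sets have the Baire property and projective relations have projective uniformisations [Kec95, Sections 38–39]. So every projective relation with full domain is uniformised by a Borel function on a comeagre set. This principle implies that projective statements are absolute between $V$ and its Cohen extensions [MS23, Theorem 1.3 and Lemma 2.2]. Hence $\mathrm{Th}_2=\mathrm{Th}_2^{\mathrm C}$.

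In case (c), $V$ and $V[G]$ are extensions of the inner model by the same weakly homogeneous forcing, so again the two theories coincide. ∎

**Corollary 4.8.** *There is a sentence that holds in $\mathsf{TLH}$ if $V=L$ and fails there if the continuum hypothesis fails. There is also a sentence that holds in $\mathsf{TLH}$ if and only if $0^\sharp$ exists.*

*Proof.* For the first, translate the statement that all reals lie in $L[x]$ for some real $x$. This is true in $L[G]$. It is false in $V[G]$ if $2^{\aleph_0}>\aleph_1$, since Cohen forcing preserves cardinals and $L[x]$ has at most $\aleph_1$ reals. For the second, the existence of $0^\sharp$ is a $\Sigma^1_3$ statement whose truth value is unchanged by set forcing. ∎

### 4.3. The degrees of arithmetical relations

Let $\mathsf{TLH}_{\mathrm{ar}}$ be the subposet of degrees containing a relation that is arithmetical on indices. Here the coding gives an exact answer in ZFC.

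**Theorem 4.9.** *The theory of $\mathsf{TLH}_{\mathrm{ar}}$ is computably isomorphic to $\emptyset^{(\omega+\omega)}$.*

*Proof.* The set $\emptyset^{(\omega+\omega)}$ is computably isomorphic to the first-order theory of $\mathcal N:=(\omega,+,\cdot,\emptyset^{(\omega)})$. In $\mathcal N$ one can quantify over arithmetical relations through their indices, which gives the upper bound.

For the lower bound, represent each c.e. set by its least index. Then $X$, $I$, and the members of $\mathbb P$ are uniformly arithmetical. If we always make the least available choice, every thread and relation constructed from Definition 3.4 to Lemma 4.4(a) is arithmetical in the given relations. So those results remain true when only arithmetical relations are allowed. In particular, $\Pi_E$ now consists of the relations $F[G]$ with $F$ arithmetical, and the computable frame of Lemma 4.5 is still available.

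The proof of Lemma 4.4(b) produces an arithmetical $F$ whenever the relation "$U$ forces $m\in\dot B_n$" is arithmetical. Such a name exists if the sequence $(B_n)$ is arithmetical in finitely many members of $\Pi_E$. Indeed, forcing "$i\mathrel{F[G]}j$" is arithmetical in $F$, and the clauses for connectives and number quantifiers quantify only over $\mathbb P$ and $\omega$.

It follows that the model of a frame contains every subset of $M$ that is arithmetical in the frame. For an inductive frame, the set of standard numbers is such a subset. Hence the model's numbers are standard, and its sets include all arithmetical sets.

In every such model, $\emptyset^{(\omega)}$ has the same definition. Namely, $m\in\emptyset^{(n)}$ exactly when there is a set whose column $0$ is empty, whose column $i+1$ is the jump of column $i$ for each $i<n$, and whose column $n$ contains $m$. So from a sentence about $\mathcal N$ we can compute a sentence $\varphi$ that has the same truth value in the model of every inductive frame. The map $\varphi\mapsto\varphi^*$ of Theorem 4.6 completes the reduction. ∎

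## 5. Structures interpretable in the tolerant learning hierarchy

The models of arithmetic in Section 4 live in a generic extension. We now show that none can be interpreted in $\mathsf{TLH}$ itself. The reason is that, whichever parameters are fixed, the hierarchy splits into factors that resemble the whole.

**Lemma 5.1.** *Let $\bar E$ be a finite tuple of equivalence relations on $X$, and let $k\in\omega$. There are subspaces $X_J\subseteq X$, for infinite $J\subseteq\omega$, which increase with $J$ and satisfy the following.*

*(a) For every partition of $\omega$ into infinite sets $J_1,\dots,J_l$, restriction is an isomorphism*
$$\mathcal D(X)\cong\mathcal D(X_{J_1})\times\dots\times\mathcal D(X_{J_l}).$$

*(b) For every infinite $J$, the structures $(\mathcal D(X_J),\bar E{\restriction}X_J)$ and $(\mathcal D(X),\bar E)$ have the same $k$-type.*

*Proof.* Given a clopen set $U$ and a point $x\notin U$, let $\mathcal S(U,x)$ be the following structure. Its elements are the equivalence relations on $U\cup\{x\}$, not their degrees. Its constants are the restrictions of $\bar E$. Its two binary relations are
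$$F{\restriction}U\le F'{\restriction}U\qquad\text{and}\qquad[x]_F\subseteq[x]_{F'}.$$

We partition $X$ into clopen **cells**, each with a **centre**. Enumerate $X$. At each step, let the next centre $x$ be the first point not yet covered. If $x$ is isolated, its cell is $\{x\}$.

Otherwise, choose a clopen neighbourhood base $O_0\supsetneq O_1\supsetneq\cdots$ at $x$, disjoint from the finitely many earlier cells. Colour $U_n:=O_n\setminus O_{n+1}$ by the $k$-type of $\mathcal S(U_n,x)$. There are finitely many colours, so after discarding an initial segment we may assume that each colour that occurs does so infinitely often. The cell of $x$ is $O_0$, and the sets $U_n$ are its **rings**. The **rank** of a ring is the number of earlier rings with the same centre and colour.

Let $X_J$ consist of all centres and all rings whose rank lies in $J$. Thus $X_\omega=X$. We use two observations.

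1. For equivalence relations on $X_J$, we have $F\le F'$ exactly when both of the following hold. First, $F{\restriction}U\le F'{\restriction}U$ for every ring $U\subseteq X_J$. Second, for each centre $x$, we have $[x]_F\cap U\subseteq[x]_{F'}$ for all but finitely many of its rings $U\subseteq X_J$. This is because rings are open and the rings of $x$ converge to $x$.

2. Any choice of equivalence relations on the sets $U\cup\{x\}$, where $U\subseteq X_J$ is a ring with centre $x$, is induced by one equivalence relation on $X_J$. Take the relation that they generate, noting that two of these sets can meet only in a common centre.

For (a), observation 1 shows that restriction preserves and reflects the order, since the partition is finite. Given relations $F_i$ on the spaces $X_{J_i}$, observation 2 yields a relation $F$ on $X$ that agrees with the appropriate $F_i$ on each $U\cup\{x\}$. By observation 1, $F{\restriction}X_{J_i}\equiv F_i$. So restriction is onto.

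For (b), a bijection from $\omega$ to $J$ matches the rings of $X$ with those of $X_J$, preserving centres and colours. For each matched pair, fix a winning strategy for the second player in the game of length $k$ between the corresponding structures $\mathcal S(U,x)$. When the first player chooses a degree on either side, the second player takes a representative and restricts it to every set $U\cup\{x\}$. She answers each restriction by the fixed strategy and joins the answers by observation 2. After $k$ rounds, both binary relations agree across every matched pair. By observation 1, the chosen degrees and the constants are ordered in the same way on the two sides. ∎

**Theorem 5.2.** *For every formula $\lambda(\bar u,\bar v,\bar w)$ there is a number $r$ with the following property. If $\lambda(\bar u,\bar v,\bar p)$ defines a preorder on a set $\Delta$ of tuples from $\mathsf{TLH}$, then the induced partial order either has fewer than $r$ elements or has an antichain of size $2^{\aleph_0}$.*

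*Proof.* Let $k$ be the quantifier rank of $\lambda$. In this proof, the type of a tuple means the $k$-type of $\mathcal D(X)$ with that tuple distinguished. Note that $\Delta$ is defined by $\lambda(\bar u,\bar u,\bar p)$.

By the finite Ramsey theorem, there is a number $r$, depending only on $\lambda$, such that any $r$ pairwise inequivalent members of $\Delta$ include four, $\bar a_0,\dots,\bar a_3$, for which $(\bar p,\bar a_i,\bar a_j)$ has the same type $\tau_<$ whenever $i<j$. It then has a fixed type $\tau_>$ whenever $i>j$, and a fixed type $\tau_=$ whenever $i=j$. Assume that there are at least $r$ classes, and fix four such tuples.

Apply Lemma 5.1 to representatives of $\bar p,\bar a_0,\dots,\bar a_3$. A partition of $\omega$ into two infinite sets shows that each of $\tau_<,\tau_=,\tau_>$ is equal to its own square.

Let $f\colon\omega\to\{0,1,2,3\}$ be a function whose nonempty fibres are infinite. By Lemma 5.1(a), there is a unique tuple of degrees $\bar m_f$ that agrees with $\bar a_i$ on $X_{f^{-1}(i)}$ for each value $i$ of $f$. By Lemma 5.1(b), the type of $(\bar p,\bar m_f,\bar m_f)$ is a power of $\tau_=$, and so equals $\tau_=$. Hence $\bar m_f\in\Delta$.

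Call a pair $(f,g)$ of such functions **mixed** if every nonempty fibre of $n\mapsto(f(n),g(n))$ is infinite and each of the cases $f(n)<g(n)$, $f(n)=g(n)$, and $f(n)>g(n)$ occurs. If $J$ is the fibre with value $(i,j)$, then $(\bar p,\bar m_f,\bar m_g)$ agrees with $(\bar p,\bar a_i,\bar a_j)$ on $X_J$. By Lemma 5.1 and idempotence, the type of $(\bar p,\bar m_f,\bar m_g)$ is therefore
$$\tau_<\cdot\tau_=\cdot\tau_>$$
for every mixed pair. If $(f,g)$ is mixed, then so is $(g,f)$. Consequently, either $\bar m_f$ and $\bar m_g$ are equivalent for all mixed pairs, or they are incomparable for all mixed pairs.

The first alternative is impossible. The function $f(n):=n\bmod4$ forms a mixed pair with each of the constant functions $1$ and $2$. So $\bar m_f$ would be equivalent to both $\bar a_1$ and $\bar a_2$, which are inequivalent.

Thus the second alternative holds. Take an independent family of $2^{\aleph_0}$ subsets of $\omega$. The characteristic functions of any two distinct members form a mixed pair, so the corresponding tuples $\bar m_f$ form an antichain. ∎

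**Corollary 5.3.** *The following hold, with parameters allowed throughout.*

*(a) Every infinite structure interpretable in $\mathsf{TLH}$ has cardinality $2^{\aleph_0}$.*

*(b) No poset elementarily equivalent to $\mathsf{TLH}$ interprets an infinite linear order or a model of Robinson arithmetic.*

*Proof.* For (a), apply Theorem 5.2 to the equivalence relation that interprets equality.

For (b), fix $\lambda$ and the corresponding number $r$. One first-order sentence says that no parameters make $\lambda$ define a linear preorder with at least $r$ classes. It holds in $\mathsf{TLH}$, and hence in every elementarily equivalent poset. This excludes infinite linear orders. In a model of Robinson arithmetic, the formula $u\le w\wedge v\le w\wedge u\le v$ defines a linear order with $n+1$ elements when $w$ is the $n$th numeral. These sizes are unbounded, so such models are excluded too. ∎

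In particular, although $\mathsf{TLH}$ has chains of size continuum, none of its infinite chains is definable from parameters.

## 6. Conclusion and open questions

The first-order theory of the tolerant learning hierarchy computes the second-order arithmetic of the Cohen extension. Under $V=L$ or projective determinacy, it is exactly as complicated as the theory of the Turing degrees. Yet the hierarchy interprets no model of arithmetic. Both facts come from the local nature of the tell-tale condition, which makes Cohen forcing definable and also splits every finite configuration of degrees into similar parts.

We leave three questions.

1. Does ZFC prove that $\mathrm{Th}(\mathsf{TLH})$ is computably isomorphic to $\mathrm{Th}_2$?
2. At which quantifier level does the theory become undecidable? In particular, is its $\forall\exists$ fragment decidable?
3. Does $\mathsf{TLH}_{\mathrm{ar}}$ interpret a model of arithmetic? The proof of Lemma 5.1 does not ensure that the colouring of the rings is arithmetical, so it does not settle this case.
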